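\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\one}{\mathbf{1}}

\title{Optimizing Loops in Bounded Memory:\\ Acceleration and Checkpointing Are Jointly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total computation needed to minimize an objective that is evaluated by a loop of $H$ steps, when memory holds only $s$ loop states.
The standard approach is an accelerated gradient method with checkpointed backpropagation.
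For condition number $\kappa$ and accuracy $\epsilon$ it costs $O(\sqrt\kappa\log(1/\epsilon)\,R(s))$ passes through the loop, where $R(s)$ is the least $r$ with $\binom{s+r}{s}\ge H$.
We prove that, in the worst case, every algorithm needs $\Omega(\sqrt\kappa\log(1/\epsilon)\,R(400s))$ passes, for $s$ and $\kappa$ up to a small power of $H$ and $1/H\le\epsilon\le1/\kappa$.
The bound is unconditional.
It applies to randomized programs that read the data of the loop directly, whether or not they ever form a gradient, and it holds although the solution fits in memory.
We also obtain the matching bound for smooth convex objectives, and a limit on the efficiency of all unbiased gradient estimators, including randomized telescopes.
\end{abstract}

\section{Introduction}
Recurrent networks, unrolled training runs and time-stepping simulators all define their loss through a long loop.
A state is initialized from the parameters $\theta$ and updated $H$ times, and the result is scored:
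\begin{equation}\label{eq:problem}
\min_\theta \cL(\theta),\qquad \cL(\theta)=\phi\big(\theta,\,f_H\circ\dots\circ f_1\circ f_0(\theta)\big).
\end{equation}
Each update may consult read-only data.
One evaluation of $\cL$, which we call a \emph{pass}, takes time $C$ and only enough memory for a few states.

Minimizing $\cL$ costs more than one pass for two reasons.
The outer optimizer needs many gradients.
Each gradient also needs the states in reverse order, and those that were not stored must be recomputed.
A large literature tries to avoid paying the product of these two costs.
Beatson and Adams \cite{ba} truncate the loop at random, and obtain rates that do not depend on $H$ when the truncated gradients converge quickly.
Their method brought no lasting speedup for an LSTM, and they suggest that a wider family of estimators might do better.
This raises a basic question: how cheaply can a loop be optimized by \emph{any} method?

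We answer this question for smooth convex and strongly convex losses, up to constant factors in time and memory.
Let $R(s)$ be the number of passes that binomial checkpointing needs for one gradient with $s$ stored states.
We construct loops with quadratic losses on which every algorithm with memory for $s$ states needs time
\[
\Omega\big(\sqrt\kappa\,\log(1/\epsilon)\cdot R(400s)\cdot C\big).
\]
Accelerated gradient descent with checkpointing attains this bound with memory $O(s)$.
Recomputation therefore cannot be amortized across outer iterations, traded for variance, or avoided by abandoning gradients.
With memory for a constant number of states, even a well-conditioned quadratic needs $H^{\Omega(1)}$ passes.

The usual lower bounds for these two costs restrict the algorithm, either to a gradient oracle or to storing and restoring whole states.
We make neither restriction.
The algorithm reads individual words of the data and may keep any function of them in memory.
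The main work is to show that such an algorithm must still traverse the loop backward, once for each iteration of the accelerated method.

Section 2 reviews checkpointing and its history.
Section 3 defines the model and the hard loops, and discusses related work.
Section 4 states the lower bounds, and Section 5 states the three propositions behind them.
Section 6 lists limitations.
Pseudocode is in Appendix A and all proofs are in Appendix B.

\section{Gradients of loops in bounded memory}
We first recall the upper bound that we will match, and then what is known about its optimality.

\subsection{Binomial checkpointing}
Define
\[
R(s)=\min\Big\{r\ge1:\ \binom{s+r}{s}\ge H\Big\}.
\]
Griewank \cite{griewank} showed that $\nabla\cL$ can be computed in time $O(R(s)C)$ with memory for $O(s)$ states.
For fixed $s$ we have $R(s)=\Theta(H^{1/s})$.
For $\log H\le s\le H$ we have $R(s)=\Theta\big(\log H/\log(2+s/\log H)\big)$, so in this range $R(400s)=\Theta(R(s))$.

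Nesterov's method \cite{nesterov} reduces the error of a smooth, strongly convex loss with condition number $\kappa$ by a factor $\epsilon$ using $O(\sqrt\kappa\log(1/\epsilon))$ gradients.
For a convex $\beta$-smooth loss with minimizer $\theta^*$, it reaches error $\epsilon\beta\|\theta^*\|^2$ from the origin using $O(\epsilon^{-1/2})$ gradients.
It stores a constant number of parameter vectors.
The total times are thus
\begin{equation}\label{eq:upper}
O\big(\sqrt\kappa\log(1/\epsilon)\,R(s)\,C\big)\qquad\text{and}\qquad O\big(\epsilon^{-1/2}R(s)\,C\big).
\end{equation}

\subsection{A brief history of the time--memory trade-off}
With unlimited memory, a gradient costs a constant number of passes \cite{bs}.
Binomial checkpointing is optimal among schedules that store and recompute whole states \cite{grimm,revolve}, and related schedules are standard in deep learning \cite{chen,gruslys}.
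Similar trade-offs are known for traversing hash chains and linked lists backward \cite{cj,bp}.

Many methods are not schedules of this kind.
Some reconstruct earlier states by inverting the update \cite{maclaurin,gomez}.
Others return unbiased estimates, by random truncation \cite{artbp,ba}, by low-rank forward propagation \cite{uoro}, or by sparsifying the backward pass \cite{rad}.
The optimality theorems for schedules do not cover these methods.
They also concern one gradient at a time, and say nothing about a whole optimization run.

\section{Optimizing loops in bounded memory}
Throughout, $c=1/400$, logarithms are natural unless marked, and $H$ exceeds an absolute constant.
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

\subsection{Model of computation}
The input is a read-only array of $w$-bit words, and a loop state occupies $\Theta(k)$ words.
A deterministic algorithm with \emph{memory $s$}, for an integer $s\ge1$, has at most $2^{skw}$ configurations.
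At each moment it either halts and returns a vector determined by its configuration, or \emph{probes} one input word and moves to a new configuration.
The address, the transition and the returned vector may depend arbitrarily on the configuration and on the number of probes so far.
The transition also depends on the word read.
A randomized algorithm is a distribution over deterministic ones.
Its \emph{time} $T$ is the number of probes.

All other computation is free, so lower bounds in this model hold for every random-access program using $sk$ words of working memory.
Our parameter vectors have $k$ entries.
A program that streams out its answer can therefore buffer it, at the cost of adding a constant to $s$.

\subsection{Routed loops}
Our hard loops resemble sparsely activated networks.
An integer part of the state selects the weights, which act linearly on a real part.
Fix an integer $1\le N\le H^c$, a number $\gamma\in[0,1]$, and a prime $q\in[H^{60},2H^{60}]$.
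Put
\[
n=H^2,\quad k=Nn,\quad g=H^6,\quad M=Nn^2g,\quad w=\lceil\log_2q\rceil,\quad C=HMk .
\]
A \emph{head} is a tuple $\mu=(i,a,b,j)\in[N]\times[n]\times[n]\times[g]$.
We identify the heads with $M$ distinct elements of $\F_q$.
The input consists of tables
\[
A_t[\mu,e]\in\F_q^k,\qquad B_t[\mu,e]\in\F_q\qquad(t\in[H],\ \mu\text{ a head},\ e\in\F_q),
\]
with one field element per word.
Its size is polynomial in $H$.

A \emph{key} $x\in\F_q^k$ is read as the coefficient vector of a polynomial of degree less than $k$, whose value at $\mu$ is $x(\mu)$.
Let $\dec(z)=-1+2z/(q-1)$ for $z\in\{0,\dots,q-1\}$.
Starting from $x_1=0$, step $t$ computes
\begin{equation}\label{eq:step}
x_{t+1}=\sum_\mu A_t[\mu,x_t(\mu)],\qquad
\tilde W_{t,i}[a,b]=\dec\Big(\sum_{\mu=(i,a,b,\cdot)}B_t[\mu,x_t(\mu)]\Big),
\end{equation}
with sums in $\F_q$.
The real part of the state starts at $\theta=(\theta_1,\dots,\theta_N)\in(\R^n)^N$, and step $t$ multiplies its $i$th block by $\tilde W_{t,i}$.
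With $\tilde J_i=\tilde W_{H,i}\cdots\tilde W_{1,i}$ and $v$ the first basis vector, the loss is
\begin{equation}\label{eq:loss}
\cL(\theta)=\frac12\|\tilde J_1\theta_1-v\|^2+\frac12\sum_{i=2}^N\|\tilde J_i\theta_i-\gamma\theta_{i-1}\|^2 .
\end{equation}
This is a block version of Nesterov's chain quadratic \cite{nesterov}.
Algorithm 1 evaluates it in time $O(C)$ with $O(k)$ words.

The words that appear in \eqref{eq:step} are \emph{live}.
They fall into disjoint \emph{groups}, one for each scalar sum.
A coordinate of $x_{t+1}$ has a group of $M$ words, and a matrix entry has a group of $g$ words.
The words of a group belong to distinct heads.

\paragraph{Input distribution.}
Draw $x_2,\dots,x_{H+1}$ uniformly, and draw each $W_{t,i}$ from the Haar measure on $SO(n)$, all independently.
Let $\tilde W_{t,i}$ be $W_{t,i}$ rounded entrywise to the range of $\dec$.
Fill each group uniformly subject to \eqref{eq:step}, and fill all other words uniformly, again independently.
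Probabilities below refer to this distribution and to the coins of the algorithm.
Our lower bounds hold on average, and hence in the worst case.

Let $J_i=W_{H,i}\cdots W_{1,i}$. In operator norm,
\begin{equation}\label{eq:round}
\|\tilde J_i-J_i\|\le\Big(1+\frac n{q-1}\Big)^H-1\le\eta:=H^{-50}.
\end{equation}
The same estimate holds for partial products, so gradients neither vanish nor explode.
Fixed-point numbers of $O(\log H)$ bits therefore give gradients accurate to any fixed inverse power of $H$.
The accelerated method tolerates such errors \cite{schmidt}, so \eqref{eq:upper} holds in our model, with memory $O(s)$, in the parameter ranges of Section 4.

\subsection{Related work in optimization and complexity}
The factors $\sqrt\kappa\log(1/\epsilon)$ and $\epsilon^{-1/2}$ are optimal for methods that access the loss through a first-order oracle \cite{ny,nesterov}.
Later work studies oracles whose price grows with their accuracy \cite{hu,pj}, oracles for bilevel problems \cite{gu}, and oracle methods with limited memory \cite{marsden}.
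In these models the price of a query is an assumption.
Here the algorithm sees the data that define the loss, and the price must be derived.

Time--space lower bounds for unrestricted programs usually count how much of a long output can be produced in a short time \cite{bc}.
That method does not apply when the output fits in memory.
Hao, Huang and Liu \cite{hhl} handle a short-output problem by making the addresses of oracle queries reveal a long output.
In our problem, all the words that matter can be read in one forward pass, so the addresses alone do not force any backward traversal.
Pyne and Tell \cite{pt} prove unconditional limits on composing general low-space algorithms.

We borrow several ideas.
Proposition~\ref{prop:seeds} adapts the compression argument that relates random-oracle computations to pebbling \cite{dnw,dkw,as}; see \cite{ct} for long labels built from short ones.
The key update is a form of tabulation hashing with derived characters \cite{tz}.
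Proposition~\ref{prop:order} follows the outline of the round lower bound for pointer chasing \cite{nw}.
It also uses the device of answering many queries against one short summary, familiar from succinct data structures \cite{ckl}.

\section{Lower bounds for arbitrary algorithms}
All proofs are in Appendix B.
We begin with the main result.

\begin{theorem}\label{thm:sc}
\textbf{Optimality of accelerated checkpointing for strongly convex losses.}
Let $s\le H^{1/500}$, $8\le\kappa\le H^{1/500}$ and $1/H\le\epsilon\le1/\kappa$.
There is a choice of $N$ and $\gamma$ for which \eqref{eq:loss} is always a quadratic with minimum $0$ and condition number at most $\kappa$, and the following holds.
Every algorithm with memory $s$ that returns $\hat\theta$ with $\cL(\hat\theta)\le\epsilon\,\cL(0)$ with probability at least $1/2$ has
\[
\E\,T=\Omega\big(\sqrt\kappa\,\log(1/\epsilon)\,R(400s)\,C\big).
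\]
\end{theorem}

The corresponding bound for smooth convex losses is next.

\begin{theorem}\label{thm:cvx}
\textbf{Optimality of accelerated checkpointing for smooth convex losses.}
Let $s\le H^{1/500}$ and $H^{-1/200}\le\epsilon\le1/16$.
There is a choice of $N$ and $\gamma$ for which \eqref{eq:loss} always has minimum $0$ at a unique point $\theta^*$, and the following holds, with $\beta=\|\nabla^2\cL\|$.
Every algorithm with memory $s$ that returns $\hat\theta$ with $\cL(\hat\theta)\le\epsilon\beta\|\theta^*\|^2$ with probability at least $1/2$ has
\[
\E\,T=\Omega\big(\epsilon^{-1/2}\,R(400s)\,C\big).
\]
\end{theorem}

Both theorems match \eqref{eq:upper} up to constant factors in time and memory.
For $s\ge\log H$ they match up to a constant factor in time alone.

Beatson and Adams rank unbiased gradient estimators by their \emph{relative optimization efficiency}, the reciprocal of expected cost times expected squared norm.
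The next theorem bounds this quantity over all estimators.

\begin{theorem}\label{thm:roe}
\textbf{Efficiency of unbiased gradient estimators.}
Let $s\le H^{1/500}$, $N=1$ and $G=\nabla\cL(0)$.
Suppose an algorithm with memory $s$ and expected time $\bar rC$ returns $\hat G$ with $\E[\hat G\mid\text{input}]=G$.
Put $V=\E\|\hat G\|^2/\E\|G\|^2$. Then
\[
V\ge H^{c}/4\qquad\text{or}\qquad \bar r\,V\ge R(400s)/3200 .
\]
If $\bar r\ge1$, the second inequality always holds.
\end{theorem}

Exact checkpointing has $V=1$ and $\bar r=O(R(s))$ with memory $O(s)$, so it attains the second bound.

All three theorems follow from one statement about the unit vector
\[
u=J_N^\top\cdots J_1^\top v .
\]
Up to rounding, this is the direction of the last block of the minimizer.
Write $\cos(\hat u,u)=\langle\hat u,u\rangle/\|\hat u\|$, with $\cos(0,u)=0$.

\begin{theorem}\label{thm:core}
\textbf{No correlation below the binomial threshold.}
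Let $N\le H^c$, and let $s,r\ge1$ be integers with $\binom{s+r}{s}\le H^c$.
Every algorithm with memory $s$ that returns a vector $\hat u\in\R^n$ satisfies
\[
\E\big[\,|\cos(\hat u,u)|\;\one\{T\le NrC\}\big]\le H^{-c}.
\]
\end{theorem}

\section{Why every algorithm must sweep backward}
Assume the hypotheses of Theorem~\ref{thm:core}, which imply $s,r\le H^c$.
Fix a deterministic algorithm and stop it after $T_0=NrC\le H^{14}$ probes.
We show that its memory gives access to few steps of the loop, that this makes a backward traversal expensive, and that it cannot learn $u$ without $N$ such traversals.

\subsection{Memory gives access to few steps}
An interval of probes \emph{opens} step $t$ if it reads live words of at least $k$ distinct heads of that step.
It \emph{evaluates} step $t$ if it reads at least $Mk/2$ distinct live words of $A_t$.
An interval that evaluates a step also opens it, since $M/2\ge k$.

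Step $t\ge2$ is a \emph{seed at time $\tau$} if some interval $(\tau,\tau']$ opens $t$ without evaluating $t-1$.
Step 1 is always a seed.
Seeds play the role of checkpoints.
By downward induction on the step, for $t'<t$:
\begin{equation}\label{eq:chain}
\begin{gathered}
\text{if $(\tau,\tau']$ opens $t$ and no step in $(t',t]$ is a seed at time $\tau$,}\\
\text{then $(\tau,\tau']$ evaluates each of $t',\dots,t-1$.}
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:seeds}
\textbf{Few seeds.}
With probability at least $1-1/q$, there are at most $12s$ seeds at every time.
\end{proposition}

\subsection{The cost of a sweep}
Let $\ell=\lfloor H^{1/4}\rfloor$ and $m=\lfloor H/(2\ell)\rfloor$.
For $j\in[\ell]$, \emph{zone} $j$ is the set of steps in $(2(j-1)m,\,2jm]$.
Call its lower half $I_j^-$ and its upper half $I_j^+$.
A \emph{sweep} is an interval of probes that splits into consecutive \emph{slots}, numbered $\ell,\ell-1,\dots,1$ in order of time, such that slot $j$ opens a step in $I_j^+$.

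The seeds at different times need not be related by legal checkpointing moves, so the optimality theorems for schedules do not apply.
A weighted count recovers the binomial trade-off anyway.

\begin{proposition}\label{prop:sweep}
\textbf{Sweeps are expensive.}
In a run with at most $12s$ seeds at every time, each sweep contains more than $rC$ probes.
\end{proposition}

\subsection{Rotations must be applied in order}
The last ingredient is a communication bound.
There are $P$ players with independent inputs $(V_p,\beta_p)$.
The matrix $V_p$ is Haar distributed on $SO(n)$.
The list of words $\beta_p$ has the property that, given $V_p$, any $g-1$ of its words are independent and uniform.
For a fixed unit vector $z_0$ and fixed orthogonal matrices $Q_p$, let
\[
z_p=Q_pV_pz_{p-1},\qquad p=1,\dots,P.
\]

The players follow a deterministic protocol on a shared blackboard, divided into phases.
The blackboard determines who writes next and when a phase ends.
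In each phase at most one player becomes the \emph{owner}, at a moment determined by the blackboard, and remains so until the phase ends.
The owner may write anything.
Any other player may only \emph{answer}, that is, write the word of its list at a position determined by the blackboard.
A run is \emph{ordered} if $1,2,\dots,P$ is a subsequence of its sequence of owners.

\begin{proposition}\label{prop:order}
\textbf{Unordered runs learn almost nothing.}
Suppose the transcript has at most $\Lambda$ bits and each player gives at most $\alpha$ answers, where $n\alpha<g$.
Then every vector $\hat u$ determined by the transcript satisfies
\[
\E\big[\,|\cos(\hat u,z_P)|\;\one\{\text{not ordered}\}\big]=O\Big(\frac{P\sqrt{\Lambda+1}}{n}+\frac1{\sqrt n}\Big).
\]
\end{proposition}

The transcript may be much longer than a vector, and forward-mode differentiation can reveal several coordinates of each $z_p$.
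The conditional law of $z_p$ is then far from uniform in total variation.
We track its Wasserstein distance from uniform instead, which increases only additively from one player to the next.

To prove Theorem~\ref{thm:core}, we give the players randomly chosen matrices of the loop.
By Proposition~\ref{prop:seeds}, a short interval of probes is unlikely to open the steps of two players, so the algorithm becomes a protocol of this form.
An ordered run would contain $N$ sweeps, which Proposition~\ref{prop:sweep} rules out.

\section{Limitations and future work}
\textbf{Sparse access.}
A pass through a routed loop reads only a small part of its tables, and our time bounds are smaller than the size of the input.
Proposition~\ref{prop:seeds} relies on this.
We do not prove the same bounds for dense networks, where a pass reads every weight.

\textbf{Constants and ranges.}
We have not optimized the exponents, and the results are asymptotic.
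For fixed $s$, the overhead per iteration lies between $H^{1/(400s)}$ and $H^{O(1/s)}$; the exact exponent is open.
Some upper limit on $s$ is needed, since an algorithm that can store all the matrices reads the tables only once.

\textbf{Other losses.}
Our lower bounds also apply to nonsmooth convex and smooth nonconvex classes that contain these quadratics, but they are not known to be tight there.
It is open whether the $\epsilon^{-2}$ oracle bounds for those classes also multiply with $R(s)$.

\textbf{Structured loops.}
Our loops have an irreversible key and no decay.
Loops with cheap inverses or quickly converging truncations can be easier, as in \cite{gomez,ba}.
Our results show that some such structure is needed for a speedup.

\section{Conclusion}
We determined the worst-case cost of minimizing smooth convex and strongly convex losses defined by loops, up to constant factors in time and memory, over a polynomial range of parameters.
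The cost is the iteration count of Nesterov's method times the overhead of Griewank's checkpointing.
This holds for all randomized algorithms with direct access to the data.

\appendix
\section{Algorithm pseudocode}
\begin{algorithm}[H]
\caption{One pass through a routed loop}
\begin{algorithmic}
\STATE {\bfseries Input:} parameters $\theta$, read-only tables $A$ and $B$
\STATE $x\leftarrow0$, \ $y\leftarrow\theta$
\FOR{$t=1$ {\bfseries to} $H$}
\STATE $x'\leftarrow0$, \ $y'\leftarrow0$
\FOR{$(i,a,b)\in[N]\times[n]\times[n]$}
\STATE $z\leftarrow0$
\FOR{$j=1$ {\bfseries to} $g$}
\STATE $\mu\leftarrow(i,a,b,j)$, \ $e\leftarrow x(\mu)$ \quad (Horner's rule, $O(k)$ operations)
\STATE $x'\leftarrow x'+A_t[\mu,e]$, \ $z\leftarrow z+B_t[\mu,e]$ \quad (in $\F_q$)
\ENDFOR
\STATE $y'_i[a]\leftarrow y'_i[a]+\dec(z)\,y_i[b]$
\ENDFOR
\STATE $x\leftarrow x'$, \ $y\leftarrow y'$
\ENDFOR
\STATE {\bfseries Return:} $\frac12\|y_1-v\|^2+\frac12\sum_{i\ge2}\|y_i-\gamma\theta_{i-1}\|^2$
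\end{algorithmic}
\end{algorithm}
Given $x_t$, the adjoint of step $t$ uses the same inner loops, with $a$ and $b$ exchanged in the update of $y'$.

\section{Proofs}
\subsection{Proofs for section 4}
The proofs in this subsection use the propositions of Section 5, which are proved independently in B.2.

\subsubsection{Two preliminary facts}
\textbf{Choice of $r$.}
For $s\le H^{1/500}$, let $r_0$ be the largest integer with $\binom{s+r_0}{s}\le H^c$.
Then $1\le r_0\le H^c$.
Since $\binom{400a}{400b}\ge\binom ab^{400}$, we have $\binom{400(s+r_0+1)}{400s}>H$. Hence
\begin{equation}\label{eq:r0}
R(400s)\le400(r_0+1)\le800\,r_0 .
\end{equation}

\noindent\textbf{Small loss forces correlation.}
Let $\Gamma=\sum_{i=0}^{N-1}\gamma^{2i}$. We claim that $\cL$ has a unique minimizer, that its minimum is $0$, and that
\begin{equation}\label{eq:corr}
2\cL(\theta)\le1\ \text{ and }\ \Big(\sqrt{2\cL(\theta)}+4N\eta\Big)^2<\frac{3\gamma^{2N-2}}{4\Gamma}
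\quad\Longrightarrow\quad|\cos(\theta_N,u)|>\frac12 .
\end{equation}

\begin{proof}
Let $S$ be the block shift, with $(S\theta)_1=0$ and $(S\theta)_i=\theta_{i-1}$.
Put $D=\operatorname{diag}(J_i)$, $K=D-\gamma S$, $\tilde K=\operatorname{diag}(\tilde J_i)-\gamma S$ and $\bar v=(v,0,\dots,0)$.
Then $2\cL(\theta)=\|\tilde K\theta-\bar v\|^2$, and $\|\tilde K-K\|\le\eta$ by \eqref{eq:round}.
The matrix $D^\top S$ has norm at most 1 and its $N$th power vanishes.
So $\|K^{-1}\|\le N$ and $\|\tilde K^{-1}\|\le2N$, which gives the first two claims.

If $2\cL(\theta)\le1$, then $\|\theta\|\le4N$.
The residual $\rho=K\theta-\bar v$ therefore has norm at most $\sqrt{2\cL(\theta)}+4N\eta$.
We have $\theta_1=J_1^\top(v+\rho_1)$ and $\theta_i=J_i^\top(\gamma\theta_{i-1}+\rho_i)$.
Unrolling this recurrence and applying Cauchy--Schwarz gives
\[
\|\theta_N-\gamma^{N-1}u\|^2\le\Big(\sum_i\gamma^{N-i}\|\rho_i\|\Big)^2\le\Gamma\|\rho\|^2 .
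\]
If $|\cos(\theta_N,u)|\le1/2$, the left side is at least $\frac34\gamma^{2N-2}$. This proves \eqref{eq:corr}.
\end{proof}

\subsubsection{Theorem \ref{thm:sc}}
\begin{proof}
Put $\kappa_0=\kappa/2\ge4$ and
\[
\gamma=\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1},\qquad N=\Big\lceil\frac{\sqrt{\kappa_0}\,\log(1/\epsilon)}{16}\Big\rceil\le H^c .
\]
The singular values of $\tilde K$ lie in $[1-\gamma-\eta,\,1+\gamma+\eta]$.
The condition number of $\cL$ is thus at most $(1+o(1))\kappa_0\le\kappa$.

Since $\log(1/\gamma)\le2/(\sqrt{\kappa_0}-1)\le4/\sqrt{\kappa_0}$, we have $\gamma^{2N-2}\ge\sqrt\epsilon$.
Also $1/\Gamma\ge1-\gamma^2\ge1/\sqrt{\kappa_0}\ge\sqrt{2\epsilon}$.
The threshold $3\gamma^{2N-2}/(4\Gamma)$ in \eqref{eq:corr} is therefore at least $1.06\,\epsilon$.

As $\cL(0)=1/2$, success means $2\cL(\hat\theta)\le\epsilon$.
Since $4N\eta\le0.01\sqrt\epsilon$, success implies $|\cos(\hat\theta_N,u)|>1/2$ by \eqref{eq:corr}.
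By Theorem~\ref{thm:core} with $r=r_0$ and Markov's inequality, the algorithm succeeds within $Nr_0C$ probes with probability at most $2H^{-c}$.
Hence $\Pr(T>Nr_0C)\ge1/2-2H^{-c}\ge1/3$, and \eqref{eq:r0} completes the proof.
\end{proof}

\subsubsection{Theorem \ref{thm:cvx}}
\begin{proof}
Take $\gamma=1$ and $N=\lfloor1/(4\sqrt\epsilon)\rfloor$, so that $1\le N\le H^c$ and $\Gamma=N$.
Every block of $K^{-1}\bar v$ is a unit vector.
Hence $\|\theta^*\|^2=(1+o(1))N$.
Also $\beta\le(2+\eta)^2$, so $\beta\|\theta^*\|^2\le4.1N$.
Success therefore implies $2\cL(\hat\theta)\le8.2\,\epsilon N\le0.52/N$.
The threshold in \eqref{eq:corr} is $0.75/N$, so success implies $|\cos(\hat\theta_N,u)|>1/2$.
Conclude as in the previous proof.
\end{proof}

\subsubsection{Theorem \ref{thm:roe}}
\begin{proof}
Here $G=-\tilde J_1^\top v$, so $\|G+u\|\le\eta$.
Let $\hat e=\hat G/\|\hat G\|$, with $\hat e=0$ if $\hat G=0$.
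Then $\langle\hat e,G\rangle^2\le|\cos(\hat G,u)|+3\eta$.
By unbiasedness and Cauchy--Schwarz,
\[
(\E\|G\|^2)^2=(\E\langle\hat G,G\rangle)^2\le\E\|\hat G\|^2\;\E\langle\hat e,G\rangle^2 .
\]
Theorem~\ref{thm:core} with $r=r_0$, together with $\Pr(T>r_0C)\le\bar r/r_0$, now gives
\[
\frac{(1-\eta)^2}{V}\le H^{-c}+\frac{\bar r}{r_0}+3\eta,\qquad\text{and so}\qquad \frac1V\le2H^{-c}+\frac{2\bar r}{r_0}.
\]
If $V<H^c/4$, it follows that $\bar rV\ge r_0/4$.
If $V\ge H^c/4$ and $\bar r\ge1$, the same holds because $r_0\le H^c$.
Finish with \eqref{eq:r0}.
\end{proof}

\subsubsection{Theorem \ref{thm:core}}
\begin{proof}
By averaging we may assume the algorithm is deterministic.
Stop it after $T_0=NrC$ probes.
Call the input \emph{good} if there are at most $12s$ seeds at every time.
Cut the run into at most $\Phi=4NrH$ phases of $\lfloor Mk/3\rfloor$ probes, the last possibly shorter.
A phase is too short to evaluate any step.
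Every step that it opens is therefore a seed at its start, and on a good input it opens at most $12s$ steps.

\emph{Players.}
For each $(i,j)\in[N]\times[\ell]$, choose a step $t_{i,j}\in I_j^+$ uniformly, independently of the other choices and of the input.
Player $(i,j)$ holds $W_{t_{i,j},i}^\top$ and the list of $n^2g$ live words that encode $\tilde W_{t_{i,j},i}$.
Number these $P=N\ell$ players in the order
\[
(1,\ell),\dots,(1,1),\ (2,\ell),\dots,(2,1),\ \dots,\ (N,1).
\]
This is the order in which their matrices act on $v$ in the definition of $u$.
Make public the chosen steps, all keys, all other matrices $W_{t,i}$ and all other table words.
Given the public data, the players' inputs are independent and distributed as in Section 5.3.
Moreover $u=z_P$, for a vector $z_0$ and matrices $Q_p$ determined by the public data.

\emph{Protocol.}
At the start of a phase, all players know the configuration of the algorithm, and they simulate it together.
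Suppose it probes a word of player $p$ that has not yet been probed in this phase.
Then $p$ answers with that word, unless it is the $k$th such word of $p$.
In that case $p$ becomes the owner and continues the simulation alone.

When the owner needs a new word of another player, it writes a request and that player answers.
If this would be the $k$th word of that player in the phase, the owner instead declares an \emph{abort}, which ends the protocol.
At the end of the phase the owner writes the configuration.
Unless there is an abort, the transcript and public data determine whether the algorithm halts within $T_0$ probes, and what it returns.
Let the protocol return that vector, or $0$ if it aborts or the algorithm has not halted.

Each player gives at most $\alpha=\Phi k$ answers, and $n\alpha\le4H^{5+3c}<g$.
Requests and answers take $O(w)$ bits each, so
\[
\Lambda=O\big(\Phi(s+P)kw\big)=O\big(H^{13/4+4c}\log H\big).
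\]
The bound in Proposition~\ref{prop:order} is therefore $O(H^{-1/8+3c}\sqrt{\log H})$, for every value of the public data.

\emph{Aborts are rare.}
The words of a player belong to distinct heads, so a phase that reads $k$ of them opens that player's step.
An abort thus requires one phase to open the steps of two different players.
Fix a good input, which fixes the run of the algorithm, and fix a phase.
Over the random choice of steps, the events ``this phase opens the step of player $p$'' are independent.
Their probabilities sum to at most $12sN/m$.
The probability of an abort on this input is hence at most
\[
\Phi\,(12sN/m)^2=O(H^{6c-1/2}).
\]

\emph{Good runs are not ordered.}
Suppose players $1,\dots,P$ own phases in this order.
Each of these phases opens the step of its owner.
For fixed $i$, consider the interval from the start of the phase of $(i,\ell)$ to the end of the phase of $(i,1)$.
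It is a sweep, with slot $j$ starting at the phase of $(i,j)$.
These $N$ sweeps are disjoint.
On a good input they contain more than $NrC=T_0$ probes by Proposition~\ref{prop:sweep}, which is impossible.

Adding the contributions of inputs that are not good, aborts, and unordered runs gives
\[
\E\big[|\cos(\hat u,u)|\,\one\{T\le T_0\}\big]\le\frac1q+O(H^{6c-1/2})+O\big(H^{-1/8+3c}\sqrt{\log H}\big)\le H^{-c}.\qedhere
\]
\end{proof}

\subsection{Proofs for section 5}
\subsubsection{Proposition \ref{prop:seeds}}
\begin{proof}
Fix a time $\tau<T_0$, a configuration, and a set $\Sigma\subseteq\{2,\dots,H\}$ of $\sigma=12s$ steps.
Start the algorithm at time $\tau$ in this configuration, on an input from the unconditioned distribution, and run it until it halts or reaches time $T_0$.
We bound the probability that every step of $\Sigma$ is a seed at time $\tau$ in this run.

Given the keys and matrices, the run can be generated from an independent tape of uniform field elements.
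A repeated probe receives its earlier value.
A probe to the last unread word of a group receives the value forced by the sum of that group.
Every other probe receives the next tape symbol.
This produces the correct joint law, because any proper subset of a group is uniform.

Fix the tape, the matrices, and all keys $x_t$ with $t\notin\Sigma$.
The other keys remain uniform among $q^{\sigma k}$ possibilities.
Suppose every step of $\Sigma$ is a seed.
We show that these keys can be recovered from the following hint.
\begin{enumerate}
\item For each $t\in\Sigma$, the times at which the run first reads a live word of a new head of step $t$, for the first $k$ such heads.
\item In order of occurrence, the sums of those groups of $A_{t-1}$, for $t\in\Sigma$, that are completely read before step $t$ is opened.
\end{enumerate}
When a seed $t$ is first opened, step $t-1$ has not been evaluated.
Fewer than $k/2$ groups of $A_{t-1}$ are then complete.
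After padding the second list to length $\sigma k/2$, there are at most $T_0^{\sigma k}q^{\sigma k/2}$ hints.

The decoder simulates the run.
Up to and including the probe that opens a step $t\in\Sigma$, no probe to that step completes a group, since each group involves more than $k$ heads.
These probes can be answered without knowing $x_t$.
At the last of the $k$ hinted times for $t$, the addresses of the hinted probes give $x_t(\mu)$ at $k$ distinct points.
The decoder then recovers $x_t$ by interpolation.

For a probe to a step $t$ whose key is known, the decoder can tell whether a group is completed.
The sum of a group of $B_t$ is known from the matrices.
The sum of a group of $A_t$ is a coordinate of $x_{t+1}$.
Either that key is known, or $t+1\in\Sigma$ is not yet opened and the sum is the next item of the second list.
The simulation is therefore correct throughout, and it recovers all keys of $\Sigma$.

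The probability in question is thus at most $(T_0q^{-1/2})^{\sigma k}$.
There are at most $H^\sigma$ sets $\Sigma$, and $HT_0\le H^{15}\le q^{1/4}$.
So the probability that the run has at least $\sigma$ seeds other than step 1 is at most $q^{-\sigma k/4}=q^{-3sk}$.

There are at most $T_02^{skw}\le q^{1+2sk}$ pairs of a time and a configuration.
The actual run after any time $\tau$ is the run from one of these pairs.
A union bound gives failure probability at most $q^{1-sk}\le1/q$.
Outside this event there are always at most $\sigma$ seeds, including step 1.
\end{proof}

\subsubsection{Proposition \ref{prop:sweep}}
\begin{proof}
Suppose a sweep has at most $rC$ probes.
Let $\omega(a,j)$ be the number of probes that slot $j$ makes to steps in $I_a^-$, divided by $mMk/2$. Then
\begin{equation}\label{eq:work}
\sum_{a,j}\omega(a,j)\le\frac{2rH}{m}\le5r\ell .
\end{equation}
Let $Z_j$ be the set of zones that contain a seed at the start of slot $j$, so $|Z_j|\le12s$.
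For $a\le a'\le j$ we claim that
\begin{equation}\label{eq:pair}
1\le\big|Z_j\cap[a,a']\big|+\sum_{j'=a'}^{j}\omega(a,j').
\end{equation}
Indeed, the union of slots $j,j-1,\dots,a'$ opens a step in $I_{a'}^+$.
If no zone in $[a,a']$ contains a seed, then by \eqref{eq:chain} this union evaluates all $m$ steps of $I_a^-$.

Put $\lambda=r/(r+s)$.
For integers $1\le a\le\ell/2$ and $\sqrt\ell\le\Delta\le\ell/2$, apply \eqref{eq:pair} with $j=a+\Delta$ and $a'=a+\lceil\lambda\Delta\rceil$.
Multiply by $1/\Delta$ and sum over $a$ and $\Delta$.
The left side totals $(\frac14-o(1))\,\ell\log\ell$.

To bound the right side, note that for $x\ge0$ and $b\ge1$, the sum of $1/\Delta$ over integers $\Delta\ge\sqrt\ell$ in $[x,bx]$ is at most $\log b+\ell^{-1/2}$.
\begin{itemize}
\item A term $\omega(a,j')$ occurs only when $j'-a\le\Delta\le(j'-a)/\lambda$.
Its total weight is at most $\log(1/\lambda)+\ell^{-1/2}$.
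\item For fixed $j$, a zone $z\in Z_j$ is counted only when $j-z\le\Delta\le(j-z+1)/(1-\lambda)$.
Treating $\Delta=j-z$ separately, its total weight is at most $\log\frac1{1-\lambda}+2\ell^{-1/2}$.
\end{itemize}
Using \eqref{eq:work} and dividing by $\ell$, we obtain
\[
\frac{\log\ell}{5}\le12s\log\frac{r+s}{s}+5r\log\frac{r+s}{r}+\frac{24s+5r}{\sqrt\ell}.
\]
Both $(\frac{r+s}{s})^s$ and $(\frac{r+s}{r})^r$ are at most $\binom{r+s}{s}\le H^c$.
The right side is therefore at most $\frac{17}{400}\log H+o(1)$.
The left side is $\frac{20}{400}\log H-o(1)$, a contradiction.
\end{proof}

\subsubsection{Proposition \ref{prop:order}}
Let $U$ be the uniform law on the unit sphere of $\R^n$.
Let $\cW$ denote the 1-Wasserstein distance, with the Euclidean metric on vectors and the Frobenius metric on matrices.
We use one published inequality.
There is an absolute constant $C_0$ such that, for $n\ge3$, every probability measure $\nu$ on $SO(n)$ satisfies
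\begin{equation}\label{eq:t1}
\cW(\nu,\mathrm{Haar})\le C_0\sqrt{\mathrm{KL}(\nu\,\|\,\mathrm{Haar})/n}.
\end{equation}
This is concentration of measure on $SO(n)$ (\cite{gm}; see \cite[Chapter 5]{meckes}) in the dual form of Bobkov and G\"otze \cite{bg}.

For a random unit vector $z$, write $d(z\mid X)=\E\,\cW(\law(z\mid X),U)$.
By convexity of $\cW$, conditioning on more information cannot decrease $d$.

\begin{proof}
Let $\Pi_0$ be the empty transcript.
Let $\Pi_p$ be the transcript up to the first moment after $\Pi_{p-1}$ at which player $p$ becomes the owner, before it writes anything in that role.
If there is no such moment, $\Pi_p$ is the whole transcript.
Between $\Pi_{p-1}$ and $\Pi_p$, player $p$ only answers.
Put $D_p=d(z_p\mid\Pi_p)$ and $\delta=C_0\sqrt{\Lambda+1}/n$.
We show that $D_1=0$ and $D_p\le D_{p-1}+\delta$.

The transcript $\Pi_1$ is determined by the inputs of the other players and by fewer than $g$ adaptively chosen words of $\beta_1$.
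It is therefore independent of $V_1$, and $D_1=0$.

Now let $p\ge2$.
Write $\Pi=\Pi_{p-1}$ and $V=V_p$, and let $X$ denote the inputs of all players other than $p$.
The inputs consistent with a given prefix of a transcript form a product set.
So $X$ and $(V,\beta_p)$ are independent given $\Pi$.

For a possible value $\pi$ of $\Pi$, define $Y(\pi,X,\beta_p)$ as follows.
Continue the protocol from $\pi$ until $p$ becomes the owner or the protocol ends, and list the answers of $p$, stopping in any case after $\alpha$ answers.
For fixed $\pi$ and $X$, this list results from at most $\alpha$ adaptive reads of $\beta_p$.
Put $Y=Y(\Pi,X,\beta_p)$.
Then $\Pi_p$ is a function of $(\Pi,X,Y)$, and $z_{p-1}$ is a function of $X$.

\emph{Step 1: replace $z_{p-1}$ by a uniform vector.}
Given $\Pi$, couple $z_{p-1}$ optimally with a vector $e\sim U$, keeping $(X,e)$ independent of $(V,\beta_p)$.
Then $\E\|z_{p-1}-e\|=D_{p-1}$.
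Since $Q_p$ and $V$ are isometries, the triangle inequality gives
\begin{equation}\label{eq:step1}
D_p\le d(Vz_{p-1}\mid\Pi,X,e,Y)\le D_{p-1}+d(Ve\mid\Pi,X,e,Y).
\end{equation}

\emph{Step 2: use a whole basis at once.}
Draw a uniformly random orthonormal basis $e_1,\dots,e_n$.
Given $\Pi$, draw $X^i$ from the conditional law of $X$ given $\Pi$ and $e=e_i$.
Generate all these variables as functions of $\Pi$ and of auxiliary randomness $\xi$ that is independent of the inputs.
For each $i$, the tuple $(\Pi,V,\beta_p,X^i,e_i)$ has the same law as $(\Pi,V,\beta_p,X,e)$.

Let $Y^i=Y(\Pi,X^i,\beta_p)$ and $Z=(\xi,\Pi,Y^1,\dots,Y^n)$. Then
\[
d(Ve\mid\Pi,X,e,Y)=\frac1n\sum_id(Ve_i\mid\Pi,X^i,e_i,Y^i)\le\frac1n\sum_id(Ve_i\mid Z).
\]
Given $Z$, couple $V$ optimally with a Haar matrix $V'$.
Each $V'e_i$ is uniform given $Z$, and $\sum_i\|(V-V')e_i\|\le\sqrt n\,\|V-V'\|_F$.
By \eqref{eq:t1} and Jensen's inequality,
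\begin{equation}\label{eq:step2}
d(Ve\mid\Pi,X,e,Y)\le\frac{\E\,\cW(\law(V\mid Z),\mathrm{Haar})}{\sqrt n}\le\frac{C_0\sqrt{I(V;Z)}}{n},
\end{equation}
where $I$ denotes mutual information.

\emph{Step 3: the answers add nothing to the information bound.}
Fix $\xi$ and a possible value $\pi$.
Form the $n$ lists of answers with $\pi$ in place of $\Pi$, without conditioning on $\Pi=\pi$.
Together they make at most $n\alpha<g$ adaptive reads of $\beta_p$.
Their law given $V$ is therefore a distribution $\nu_{\xi,\pi}$ that does not depend on $V$. Consequently
\[
\Pr\big(\Pi=\pi,\ (Y^i)_i=y\ \big|\ V,\xi\big)\le\nu_{\xi,\pi}(y).
\]
Let $L<2^{\Lambda+1}$ be the number of possible values of $\Pi$.
Then $\nu_{\xi,\pi}(y)/L$ is a probability distribution on pairs $(\pi,y)$ that does not depend on $V$.
The law of $(\Pi,(Y^i)_i)$ given $(V,\xi)$ has density at most $L$ with respect to it.
Since $\xi$ is independent of $V$, we get $I(V;Z)\le\log L\le\Lambda+1$.
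With \eqref{eq:step1} and \eqref{eq:step2}, this proves $D_p\le D_{p-1}+\delta$.

\emph{Conclusion.}
The event that the run is not ordered is determined by $\Pi_P$.
On that event $\Pi_P$ is the whole transcript, so it determines $\hat u$.
On the unit sphere, the function $z\mapsto|\cos(\hat u,z)|$ is 1-Lipschitz and has mean at most $n^{-1/2}$ under $U$. Hence
\[
\E\big[\,|\cos(\hat u,z_P)|\,\one\{\text{not ordered}\}\big]\le D_P+n^{-1/2}\le P\delta+n^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
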